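# SHARP ORDER CONDITIONS FOR UNIFORM CONSISTENCY OF THE AUTOREGRESSIVE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the autoregressive density estimator of order $p\to\infty$, $p<n$, based on $n$ independent observations on the circle. Carmichael proved it uniformly consistent for smooth positive densities when $p^3/n\to0$. We allow the density $f$ to vanish, and find a sharp threshold for $p$.

Let $f$ be a positive Hölder continuous function times finitely many factors $|e^{ix}-e^{ix_j}|^{\gamma_j}$, $\gamma_j>0$, with $f(x)\sim c|x-x_j|^\gamma$ at its deepest zero. Define $p_*$ by
$$p_*^{1+\gamma}=c\,n(\log n)^\gamma\int_{-\pi}^{\pi}|\cos t|^\gamma\,dt .$$
In probability, the estimator converges uniformly to $f$ if $\limsup p/p_*<1$, and its maximum tends to infinity if $\liminf p/p_*>1$. For densities bounded away from zero and infinity, uniform consistency holds exactly when $p\log p/n\to0$ and the nonrandom approximants of order $p$ converge uniformly to $f$.

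*AMS subject classifications.* Primary 62G07; Secondary 42C05, 62G20.

*Key words and phrases.* Autoregressive density estimator, uniform consistency, reproducing kernel, equilibrium measure.

## 1. Introduction

The autoregressive method fits a spectral density to the first $p$ autocovariances of a time series; see Berk (1974) for its consistency in that setting. Carmichael (1978) applied it to independent observations $X_1,\dots,X_n$ with density $f$ on $[-\pi,\pi]$. With $\phi_n(v)=n^{-1}\sum_k e^{ivX_k}$ and $\hat\alpha_0=1$, one solves the Yule–Walker equations
$$\sum_{l=0}^p\hat\alpha_l\,\phi_n(l-j)=0\quad(j=1,\dots,p),\qquad \sum_{l=0}^p\hat\alpha_l\,\phi_n(l)=\hat\sigma^2,\tag{1.1}$$
and estimates $f$ by
$$\hat f_p(x)=\hat\sigma^2(2\pi)^{-1}\Big|\sum_{l=0}^p\hat\alpha_le^{ilx}\Big|^{-2}.\tag{1.2}$$

Carmichael's Theorem 6.2 gives uniform convergence in probability when $p\to\infty$ and $p^3/n\to0$. It requires his Conditions C: $f$ is bounded away from zero and infinity and belongs to $\mathrm{Lip}(\alpha,2)$ for some $\alpha>\frac12$. We know of no later improvement for this estimator, although we have not seen the article Carmichael (1984). Hart (1988) studied the integrated squared error of a related rational estimator.

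Our main result, Theorem 6.2, replaces positivity by finitely many algebraic zeros and a Hölder condition. Observations are sparse near a zero, and beyond a critical order $p_*$ the estimator develops a spike at one of them. We determine $p_*$, constant included, and the exponent of the height of the spike. The case $p/p_*\to1$ is left open. For positive densities, Theorem 6.1 shows in particular that under Conditions C the exact requirement on an order $p\to\infty$ is $p\log p/n\to0$.

Closest to our analysis of the zeros is the work on polynomials bounded on a nonrandom grid, by Coppersmith and Rivlin (1992), Rakhmanov (2007), Adcock, Platte and Shadrin (2019) and Kuijlaars (2023). Other borrowed ideas are credited in Section 7.

## 2. Reproducing kernel interpretation of the estimator

We identify $x$ with $e^{ix}$ and write $|x-y|$ for arc length. The law of $X_1$ is $\mu$, the empirical measure is $\mu_n$, and $\Pi_p$ is the space of polynomials of degree at most $p$. We put $\|F\|_n^2=\int|F|^2d\mu_n$, and $\|\cdot\|_\infty$ is the essential supremum on the circle. The constant $C$ may change from line to line and does not depend on $n$ or $p$. "With high probability" means with probability tending to one.

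Let $\sigma$ be a probability measure on the circle with more than $p$ points of support. Let $K$ be the reproducing kernel of $\Pi_p$ in $L^2(\sigma)$, so that
$$K(\zeta,\zeta)=\max\Big\{|F(\zeta)|^2:\ F\in\Pi_p,\ \int|F|^2d\sigma=1\Big\}\ge1.\tag{2.1}$$
Let $g$ be the orthonormal polynomial of degree $p$, and put $g^*(z)=z^p\overline{g(1/\bar z)}$.

**Lemma 2.1**

We have $g^*=K(\cdot,0)K(0,0)^{-1/2}$, and $g^*$ has no zero in the closed unit disc. The density $(2\pi)^{-1}|g^*|^{-2}$ has the same Fourier coefficients as $\sigma$ up to order $p$. The function $b(z)=zg(z)/g^*(z)$ is a finite Blaschke product, and
$$(1-z\bar\zeta)K(z,\zeta)=g^*(z)\overline{g^*(\zeta)}\,\big(1-b(z)\overline{b(\zeta)}\big).\tag{2.2}$$
(Simon (2005), Sections 1.7 and 2.2.)

For $\sigma=\mu_n$, equations (1.1) say that $\sum\hat\alpha_lz^l=K(z,0)/K(0,0)$ and $\hat\sigma^2=1/K(0,0)$. Hence, for $p<n$,
$$\hat f_p=\frac1{2\pi|g^*|^2}=\frac{K(0,0)}{2\pi|K(\cdot,0)|^2}.\tag{2.3}$$
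The same formula with $\sigma=\mu$ defines the nonrandom approximant $\tilde f_p$.

**Lemma 2.2**

Let $\Delta_k$ be Hermitian $d\times d$ martingale differences with $\|\Delta_k\|\le R$ and $\sum_kE(\Delta_k^2\mid\text{past})\le vI$. Then
$$\Pr\Big(\max_j\Big\|\sum_{k\le j}\Delta_k\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2v+2Ry/3}\Big).$$
(Tropp (2011); the case $d=1$ is Freedman's inequality.)

In particular, let $Z_1,\dots,Z_n$ be independent identically distributed operators on $\Pi_p$ with $0\le Z_k\le\kappa nI$ and $EZ_k\le I$. Taking $R=v=\kappa$ gives, for $0<y\le1$,
$$\Pr\Big(\max_{j\le n}\Big\|\frac1n\sum_{k\le j}(Z_k-EZ_k)\Big\|\ge y\Big)\le2(p+1)e^{-y^2/(3\kappa)}.\tag{2.4}$$

**Lemma 2.3**

Given $x_0$, $k\ge1$ and $0<d<\pi$, there is $S\in\Pi_k$ with $S(x_0)=1=\|S\|_\infty$ and $|S(x)|\le2e^{-kd/2}$ for $|x-x_0|\ge d$.

*Proof.* Let $\mathcal T_k$ be the Chebyshev polynomial and $y=x-x_0$. Take
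$$S=e^{iky/2}\,\mathcal T_k\big(\cos\tfrac y2\sec\tfrac d2\big)\big/\mathcal T_k\big(\sec\tfrac d2\big),$$
and use $\operatorname{arccosh}\sec t\ge t$. □

We work under one of two sets of conditions.

**Conditions P:** $0<m\le f\le M<\infty$ a.e.

**Conditions Z:** For distinct points $\zeta_j=e^{ix_j}$ and exponents $\gamma_j>0$, $j=1,\dots,J$, where $J\ge1$,
$$f(x)=h(x)\prod_{j=1}^J|e^{ix}-\zeta_j|^{\gamma_j},$$
with $h$ positive and Hölder continuous, of some order, on the circle.

Under Conditions Z we have $f(x)\sim c_j|x-x_j|^{\gamma_j}$ at $x_j$. Put $\gamma=\max_j\gamma_j$, $c=\min\{c_j:\gamma_j=\gamma\}$, and
$$p_*=\big(A_\gamma\,c\,n(\log n)^\gamma\big)^{1/(1+\gamma)},\qquad A_\gamma=\int_{-\pi}^\pi|\cos t|^\gamma dt.\tag{2.5}$$

## 3. Sampling error for positive densities

In this section Conditions P hold, and $C$ depends only on $m$ and $M$.

**Lemma 3.1**

Let $2\le p<n$, $t\ge\log p$ and $\delta=(pt/n)^{1/2}\le1/C$. Outside an event of probability at most $Cpe^{-t}$, the following holds: if either $\tilde f_p$ or $\hat f_p$ takes all its values in $[m/2,2M]$, then $\|\hat f_p-\tilde f_p\|_\infty\le C\delta$.

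*Proof.* We pass from $\mu$ to $\mu_n$ through the measures
$$\sigma_k=n^{-1}\sum_{i\le k}\delta_{X_i}+(1-k/n)\mu,\qquad 0\le k\le n.$$
Let $K_k$ be their kernels and $u_k=K_k(\cdot,0)$. Give $\Pi_p$ the norm of $L^2(\mu)$ and put $v_z=K_0(\cdot,z)$. Then $\|v_z\|^2\le Cp$ for $|z|=1$.

Define $T_k$ by $\langle T_kF,F\rangle=\int|F|^2d\sigma_k$. Then $T_0=I$ and $K_k(\cdot,z)=T_k^{-1}v_z$. The increment $\Delta_k=T_k-T_{k-1}$ is given by
$$\Delta_kF=n^{-1}\big(F(X_k)v_{X_k}-F\big).\tag{3.1}$$
By (2.4), the event $\mathcal E=\{\max_k\|T_k-I\|\le\frac12\}$ fails with probability at most $Cpe^{-t}$. Whenever $\|T_k-I\|\le\frac12$, we have, for $z,w$ on the circle,
$$|K_k(z,w)|\le Cp,\qquad\|K_k(\cdot,z)\|^2\le Cp,\qquad1\le u_k(0)\le C.\tag{3.2}$$
So on $\mathcal E$ the hypothesis and (2.3) give $A^{-1}\le|u_k|\le A$ on the circle for $k=0$ or for $k=n$, where $A=A(m,M)$.

Let $\chi_k$ be the indicator of the event $\{\|T_{k-1}-I\|\le\frac12,\ \|u_{k-1}\|_\infty\le3A\}$. It depends only on $X_1,\dots,X_{k-1}$. If $\chi_k=1$, then (2.2) gives $|K_{k-1}(z,w)|\le C/|z-w|$. With (3.2) this yields
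$$\int|K_{k-1}(z,w)|\,d\mu(w)\le C\log p.\tag{3.3}$$

Since $T_ku_k=T_{k-1}u_{k-1}$, we have $u_k-u_{k-1}=-\xi_k+\rho_k$, where
$$\xi_k=T_{k-1}^{-1}\Delta_ku_{k-1},\qquad\rho_k=T_{k-1}^{-1}\Delta_kT_k^{-1}\Delta_ku_{k-1}.$$
Fix $z$ on the circle. The variable $\xi_k(z)$ is $n^{-1}K_{k-1}(z,X_k)u_{k-1}(X_k)$ minus its conditional mean. Thus the $\chi_k\xi_k(z)$ are martingale differences bounded by $Cp/n$, with conditional variances at most $Cp/n^2$. By Lemma 2.2, all their partial sums are bounded by $C\delta$, except with probability $Ce^{-t}$.

On $\mathcal E$, (3.1) and (3.2) give
$$\chi_k|\rho_k(z)|\le2\chi_k\|\Delta_ku_{k-1}\|\,\|\Delta_kK_{k-1}(\cdot,z)\|\le Cpn^{-2}\chi_k\big(|K_{k-1}(z,X_k)|+1\big).$$
By (3.2), (3.3) and Lemma 2.2, except with probability $Ce^{-t}$,
$$\sum_k\chi_k|K_{k-1}(z,X_k)|\le C\big(n\log p+\sqrt{npt}+pt\big)\le Cn\log p.$$
Then $\sum_k\chi_k|\rho_k(z)|\le C\delta^2$.

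By Bernstein's inequality, the supremum of a polynomial in $\Pi_p$ is at most twice its maximum modulus over $7p$ equally spaced points. Hence, outside an event of probability $Cpe^{-t}$, $\mathcal E$ holds and
$$\Big\|\sum_{i<k\le j}\chi_k(u_k-u_{k-1})\Big\|_\infty\le C\delta\le A\qquad\text{for all }i<j.\tag{3.4}$$

We claim that every $\chi_k$ equals one. If $\|u_0\|_\infty\le A$, this follows from (3.4) by induction. If $\|u_n\|_\infty\le A$, suppose that $i$ is the last index with $\|u_i\|_\infty>3A$. Then (3.4) gives $\|u_{i+1}\|_\infty\le2A$. But $u_i=u_{i+1}+T_i^{-1}\Delta_{i+1}u_{i+1}$, so (3.2) gives $\|u_i\|_\infty\le2A(1+Cp/n)\le3A$, a contradiction.

Thus $\|u_n-u_0\|_\infty\le C\delta$. The maximum principle gives $|u_n(0)-u_0(0)|\le C\delta$, and (2.3) completes the proof. □

**Lemma 3.2**

If $\|\hat f_p-f\|_\infty\to0$ in probability, then $p\log p/n\to0$.

*Proof.* Suppose that $p\log p\ge an$ along a subsequence, where $a>0$. Choose integers $q\le p$ with $q\log q\sim an$. Put $\varepsilon=a/(8\pi M)$ and $L=4\pi M/\varepsilon$, and take $\lfloor q/L\rfloor$ disjoint arcs of $\mu$-measure $L/q$.

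The number of observations in each arc is binomial with mean $\Lambda\sim(L/a)\log q$. By Stirling's formula, for large $n$ it is at least $(1+\varepsilon)\Lambda$ with probability at least $e^{-\varepsilon^2\Lambda}=q^{-1/2+o(1)}$. Multinomial counts satisfy $\Pr(\text{all }N_i\le y)\le\prod_i\Pr(N_i\le y)$ (Mallows (1968)). So with high probability one of the arcs, $I$, has $\mu_n(I)\ge(1+\varepsilon)L/q$.

There is a trigonometric polynomial $\psi\ge1_I$ of degree at most $q$ with $\int(\psi-1_I)\,dx=2\pi/(q+1)$ (Selberg; see Montgomery (1994), Chapter 1). By Lemma 2.1,
$$(1+\varepsilon)L\le q\int\psi\,d\mu_n=q\int\psi\hat f_p\,dx\le L+2\pi M+(L/m+2\pi)\|\hat f_p-f\|_\infty .$$
Since $\varepsilon L=4\pi M$, the error stays bounded away from zero. □

## 4. Interpolation study near a zero

We now determine how large a polynomial can be between the observations that lie near a zero of $f$.

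**Lemma 4.1**

Let $\gamma>0$, $q>0$ and $0<r\le1$. There is a measure $\nu$ of mass $q$ whose density satisfies $\nu'\le Cq$ everywhere, $\nu'\ge q/(2\pi)$ for $|x|\ge r$, and
$$\nu'(x)\le(1+O(x^2))\,qA_\gamma^{-1}(|x|/r)^\gamma\quad(|x|\le2),\quad\text{with equality for }|x|\le r.\tag{4.1}$$
For a suitable constant, the potential $V(x)=\int\log|e^{ix}-e^{iy}|\,d\nu(y)+\text{const}$ vanishes for $|x|\ge r$ and satisfies
$$0\le V(x)\le V(0),\qquad2V(x)=qr\Big(\frac\gamma{1+\gamma}+O\big(r^2+|x|/r\big)\Big)\quad(|x|\le r).\tag{4.2}$$
Here $C$ and the implied constants depend only on $\gamma$.

*Proof.* The equilibrium probability measure $\omega_t$ of the arc $\{t\le|x|\le\pi\}$ has density
$$\frac{\sin(|x|/2)}{2\pi\sqrt{\sin^2(x/2)-\sin^2(t/2)}}.$$
Its potential is $\log\cos(t/2)$ on the arc. For $|x|<t$ it exceeds this value by
$$\operatorname{arccosh}\frac{\cos(x/2)}{\cos(t/2)}=\tfrac12(1+O(t^2))\sqrt{t^2-x^2}.$$
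These classical formulas are the limiting zero distribution and growth rate of the polynomials in Lemma 2.3.

Put $\nu=q\gamma r^{-\gamma}\int_0^r\omega_t\,t^{\gamma-1}dt$. Integrating the potentials gives the assertions on $V$. For $|x|\le2$,
$$\nu'(x)=(1+O(x^2))\frac{q\gamma}{2\pi r^\gamma}\int_0^{\min(|x|,r)}\frac{|x|\,t^{\gamma-1}}{\sqrt{x^2-t^2}}\,dt.$$
Since $\int_0^1u^{\gamma-1}(1-u^2)^{-1/2}du=2\pi/(\gamma A_\gamma)$, this gives (4.1), and hence $\nu'\le Cq$ for $|x|\le2r$. The remaining bounds hold because the density of $\omega_t$ is at least $1/(2\pi)$ on its arc and at most $C$ for $|x|\ge2t$. □

**Lemma 4.2**

Let $q$ be a multiple of the positive integer $N$. Divide the circle into arcs of $\nu$-measure $N$, called blocks. Take nodes $y_1,\dots,y_q$, with $N$ in each block and mutual distances at least $s$, where $0<s\le1/q$. Then the Lagrange basis polynomials $l_k\in\Pi_{q-1}$ satisfy
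$$\log|l_k(x)|\le V(x)-V(y_k)+CN\log\big(2+|x-y_k|/s\big).\tag{4.3}$$

*Proof.* Put $\psi_x(y)=\log\big(2\sin\frac12\max(|x-y|,s)\big)$. Then
$$\sum_{i\ne k}\log|e^{ix}-e^{iy_i}|\le\sum_i\psi_x(y_i)-\log\big(2\sin\tfrac s2\big),$$
with equality at $x=y_k$. Hence $\log|l_k(x)|\le\sum_i\psi(y_i)$, where $\psi=\psi_x-\psi_{y_k}$.

Comparing block by block, this sum differs from
$$\int\psi\,d\nu=V(x)-V(y_k)+O(qs)$$
by at most $N$ times the total variation of $\psi$. Let $d=|x-y_k|+s$. On $|y-x|\le2d$, both $\psi_x$ and $\psi_{y_k}$ have variation at most $C\log(2+d/s)$. Elsewhere $|\psi'(y)|\le Cd/|y-x|^2$, which contributes at most $C$. □

**Lemma 4.3**

Let $f(x)\sim c|x|^\gamma$ as $x\to0$, with $c,\gamma>0$, and define $p_*$ by (2.5). Fix $\theta>0$, $\varepsilon>0$ and $a\ge3$, and put
$$\beta=\frac{\gamma}{1+\gamma}\,\theta^{(1+\gamma)/\gamma},\qquad d=\frac{(\log n)^a}{p_*}.$$
With high probability the following hold.

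(i) For every $F$ of degree at most $\theta p_*$ and every $|x|\le d$,
$$|F(x)|^2\le n^{1+\beta+\varepsilon}\|F\|_n^2+e^{-2\log^2n}\|F\|_\infty^2.$$

(ii) There are an observation $X_*$ and a polynomial $R$ of degree less than $\theta p_*$ such that $R(X_*)=1$, $|X_*|\le d$, and
$$\sum_{|X_i|\le d,\ X_i\ne X_*}|R(X_i)|\le n^{(\varepsilon-\beta)/2},\qquad\sum_{|X_i|>d}|R(X_i)|\le e^{-\log^2n}.$$

*Proof.* Fix a small $\eta>0$ and put $N=\lceil\sqrt{\log n}\,\rceil$. Upper signs refer to (i) and lower signs to (ii). Choose a multiple $q$ of $N$, and then $r$, with
$$q\sim(1\pm\eta)\theta p_*,\qquad q/(A_\gamma r^\gamma)=(1\mp\eta)nc.$$
By (2.5), $qr=(1+O(\eta))\theta^{(1+\gamma)/\gamma}\log n$. So by (4.2), for large $n$,
$$2V(x)=(1+O(\eta))\beta\log n\qquad(|x|\le\eta r).\tag{4.4}$$

Every block has length between $N/(Cq)$ and $2r+2\pi N/q=o(d)$. Thus at most $(\log n)^C$ blocks meet $[-2d,2d]$, and they lie in $[-3d,3d]$.

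The quantity $nd^{1+\gamma}$ is a constant times a power of $\log n$. So with high probability $[-3d,3d]$ contains at most $(\log n)^C$ observations. The expected number of pairs of them closer than $s$ is at most $C(nd^{1+\gamma})^2s/d$. Take $s=(\log n)^{-a'}/p_*$ with $a'$ large. With high probability there is no such pair.

Any $s$-separated set with at most $N$ points per block can be completed to a system of nodes as in Lemma 4.2. Indeed, the points in a block and its two neighbours exclude a length of at most $6Ns=o(N/q)$. For any such system, (4.3) gives
$$|l_k(x)|\le e^{V(x)-V(y_k)}n^{o(1)}\quad(|x|,|y_k|\le3d),\qquad\|l_k\|_\infty\le\exp(C\log^{3/2}n).\tag{4.5}$$

Let $S_x$ be the polynomial of Lemma 2.3 with centre $x$, degree $\lfloor\eta\theta p_*/2\rfloor$ and distance parameter $d/2$. Then
$$|S_x(y)|\le\exp(-C^{-1}\log^3n)\qquad(|y-x|\ge d/2).\tag{4.6}$$

(i) By (4.1), $\nu'\le(1-\eta/2)nf$ on $[-3d,3d]$. By Chernoff's inequality, a block meeting $[-2d,2d]$ has fewer than $N$ observations with probability at most $e^{-N/C}$. This is smaller than any negative power of $\log n$. So with high probability we can take all the nodes in these blocks to be observations.

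Since $FS_x\in\Pi_{q-1}$,
$$F(x)=\sum_kl_k(x)S_x(y_k)F(y_k).$$
For $|y_k|\le2d$ we have $|F(y_k)|\le\sqrt n\|F\|_n$. By (4.5) these terms contribute at most $n^{1/2+o(1)}e^{V(0)}\|F\|_n$. By (4.5) and (4.6), the others contribute at most $\frac12e^{-\log^2n}\|F\|_\infty$. Now use (4.4) with $\eta$ small.

(ii) Here (4.1) gives $\nu'\ge(1+\eta/2)nf$ on $[-r,r]$. By Chernoff's inequality, with high probability no block contains more than $N$ observations from $[-r,r]$. We include all these observations among the nodes.

Since $n\mu([-\eta r,\eta r])\to\infty$, with high probability some observation $X_*=y_k$ lies in $[-\eta r,\eta r]$. Put $R=l_kS_{X_*}$. Its degree is less than $\theta p_*$, and it vanishes at the other observations in $[-r,r]$. For $r<|X_i|\le d$ we have $V(X_i)=0$, so $|R(X_i)|\le e^{-V(X_*)}n^{o(1)}$. The first inequality follows from (4.4) with $\eta$ small. The second follows from (4.5) and (4.6). □

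## 5. The estimated kernel when the density has zeros

Throughout this section Conditions Z hold, $p\to\infty$, and $\limsup p/p_*<\theta<\infty$. The symbols $K$, $g$ and $b$ refer to $\mu_n$. Put
$$\tau=\theta^{(1+\gamma)/\gamma},\qquad\lambda=\log p,\qquad\eta=\lambda^{-6},$$
$$\ell_0=\lambda^2/p,\qquad\ell_1=\lambda^{3+20/\gamma}/p,\qquad\ell_2=\lambda^8\ell_1.$$
Let $W_j=\{|x-x_j|<\ell_1\}$ and $W=\bigcup_jW_j$. From $p=O(p_*)$ we get
$$n\ge p^{1+\gamma}/(C\lambda^\gamma),\qquad\text{and hence}\qquad nf(x)/p\ge\lambda^{20}/C\quad(x\notin W).\tag{5.1}$$

**Lemma 5.1**

Let $I$ be an arc of length $\ell_0$ and let $F\in\Pi_p$, regarded as a function of $x$. Then
$$\sup_I|F'|\le C\lambda^2p\Big(\sup_I|F|+e^{-\lambda^2}\|F\|_\infty\Big).\tag{5.2}$$
Moreover, the circle can be divided into equal cells $\Gamma$, of length comparable to $1/(\lambda^2p)$, so that for all such $I$ and $F$ and every measure $\sigma$,
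$$\sup_I|F|^2\le\frac{4\int|F|^2d\sigma}{\min_{\Gamma\subset I}\sigma(\Gamma)}+e^{-2\lambda^2}\|F\|_\infty^2.\tag{5.3}$$

*Proof.* Let $Q$ be the Taylor polynomial in $x$, of degree $k=\lceil4\lambda^2\rceil$, at the centre of $I$. Since $\|F^{(i)}\|_\infty\le p^i\|F\|_\infty$, both $|F-Q|$ and $|F'-Q'|/p$ are at most $e^{-\lambda^2}\|F\|_\infty$ on $I$. The Markov inequality $\sup_I|Q'|\le2k^2\ell_0^{-1}\sup_I|Q|$ gives (5.2).

If $\sup_I|F|\le e^{-\lambda^2}\|F\|_\infty$, then (5.3) is trivial. Otherwise (5.2) shows that $|F|\ge\frac12\sup_I|F|$ on a subarc of $I$ of length $1/(C\lambda^2p)$. This subarc contains a cell if the cells are at most half as long. □

**Lemma 5.2**

Fix $\varepsilon>0$. With high probability,
$$K(x,x)\le C\lambda^2p/f(x)\qquad(x\notin W),\tag{5.4}$$
$$p^{1+\gamma_j-\varepsilon}\le K(x,x)\le p^{1+\gamma_j(1+\tau)+\varepsilon}\qquad(|x-x_j|\le2\ell_2),\tag{5.5}$$
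$$\|F\|_\infty\le p^C\|F\|_n\qquad(F\in\Pi_p).\tag{5.6}$$

*Proof.* By Chernoff's inequality, with high probability every cell with $n\mu(\Gamma)\ge\lambda^2$ has $\mu_n(\Gamma)\ge\frac12\mu(\Gamma)$. We establish bounds of the form
$$|F(x)|^2\le\Lambda(x)\|F\|_n^2+e^{-2\lambda^2}\|F\|_\infty^2\qquad(F\in\Pi_p).\tag{5.7}$$

If $x\notin W$, choose $I$ containing $x$ and disjoint from $W$. Its cells have $\mu(\Gamma)\ge f(x)/(C\lambda^2p)$. By (5.1) and (5.3) we may take $\Lambda(x)=C\lambda^2p/f(x)$.

Now let $|x-x_j|\le2\ell_2$. The cells near $x$ have $\mu(\Gamma)\ge C^{-1}(\lambda^2p)^{-1-\gamma_j}$. If $n\ge\lambda^3(\lambda^2p)^{1+\gamma_j}$, then (5.3) allows $\Lambda(x)=C(\lambda^2p)^{1+\gamma_j}$.

Along any infinite set of $n$ where this last condition fails, (5.1) forces $\gamma_j=\gamma$, $n=p^{1+\gamma+o(1)}$ and $\ell_2\le(\log n)^C/p_*$. Since $c_j\ge c$, Lemma 4.3(i) applies at $x_j$ to all of $\Pi_p$. It allows $\Lambda(x)=p^{1+\gamma(1+\tau)+\varepsilon/2}$.

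In all cases $\Lambda\le p^C$, so taking the supremum over $x$ in (5.7) gives (5.6). The last term of (5.7) is therefore at most $\|F\|_n^2$, and (2.1) gives the upper bounds.

For the lower bound, use in (2.1) the polynomial $S$ of Lemma 2.3 with centre $x$, $k=p$ and $d=\ell_2$. By Markov's inequality, with high probability $\mu_n\{y:|y-x_j|\le3\ell_2\}\le\lambda\ell_2^{1+\gamma_j}$. Then $\|S\|_n^2\le\lambda\ell_2^{1+\gamma_j}+4e^{-p\ell_2}$. □

**Lemma 5.3**

Let $f_-=e^{-\lambda^2}f$ on $W$ and $f_-=f$ elsewhere. With high probability, for all $F\in\Pi_p$,
$$(1-C\eta)\int|F|^2f_-\,dx\le\|F\|_n^2\le(1+\eta)\int|F|^2f\,dx+\lambda\sum_j\ell_1^{1+\gamma_j}\sup_{W_j}|F|^2.\tag{5.8}$$

*Proof.* Write $\|F\|_-^2=\int|F|^2f_-\,dx$. Applied to all arcs, (5.3) gives $\|F\|_\infty^2\le p^Ce^{\lambda^2}\|F\|_-^2$. Applying it again to arcs disjoint from $W$, and using (5.1), we get
$$|F(x)|^2\le C\lambda^{-18}n\|F\|_-^2\qquad(x\notin W).$$
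Let $Z_k$ be the operator on $(\Pi_p,\|\cdot\|_-)$ with quadratic form $1_{\{X_k\notin W\}}|F(X_k)|^2$. Then (2.4) applies with $\kappa=C\lambda^{-18}$ and $y=\eta$. So with high probability
$$\Big|\int_{W^c}|F|^2d(\mu_n-\mu)\Big|\le\eta\|F\|_-^2\qquad(F\in\Pi_p).$$

This gives the upper bound, because $\mu_n(W_j)\le\lambda\ell_1^{1+\gamma_j}$ with high probability. It also gives $\|F\|_n^2\ge(1-\eta)\|F\|_-^2-e^{-\lambda^2}\|F\|_\infty^2$, and the lower bound follows from (5.6). □

We next construct an approximation to $K$. Let $D$ and $D_h$ be the outer functions with $|D|^2=2\pi f$ and $|D_h|^2=2\pi h$ on the circle, positive at the origin. Thus $D=D_h\prod_j(1-\bar\zeta_jz)^{\gamma_j/2}$. Put
$$D_1(z)=D_h(z)\prod_j\big(1-(1-\ell_1)\bar\zeta_jz\big)^{\gamma_j/2}.$$

By Privalov's theorem $1/D_h$ is Hölder continuous, so its Fejér mean of degree $\lfloor p/4\rfloor$ approximates it to within a negative power of $p$. The function $D_h/D_1$ extends analytically to $|z|\le1+\ell_1/2$, where it is bounded by $p^C$. Its Taylor polynomial of degree $\lfloor p/4\rfloor$ therefore has error at most $p^Ce^{-p\ell_1/10}$ on the closed unit disc. Both functions are bounded away from zero on that disc.

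The product $G$ of these two polynomials has degree at most $p/2$, and $GD_1=1+O(\eta)$ on the closed unit disc. Recall that $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ for $|z|=1$. Comparing $D_1$ with $D$, we get
$$|GD|\le1+C\eta\ \text{ on the circle},\qquad|G|^2\le C\ell_1^{-\gamma_j}\ \text{ on }W_j,\tag{5.9}$$
$$G(z)D(z)=1+O(\eta)\qquad\big(|z|\le1,\ \min_j|z-\zeta_j|\ge\ell_2/8\big).\tag{5.10}$$

Let $\Omega=\{\zeta:|\zeta|\le1-\ell_0/2,\ \min_j|\zeta-\zeta_j|\ge\ell_2/8\}$. For $\zeta\in\Omega$, define $Q_\zeta\in\Pi_p$ by
$$Q_\zeta(z)=G(z)\sum_{0\le k\le p/2}(z\bar\zeta)^k=(1+O(\eta))\frac{G(z)}{1-z\bar\zeta}\qquad(|z|\le1).\tag{5.11}$$

**Lemma 5.4**

With high probability, uniformly in $\zeta\in\Omega$,
$$(1-|\zeta|^2)\,|D(\zeta)|^2K(\zeta,\zeta)=1+O(\eta),\tag{5.12}$$
$$(1-|\zeta|^2)\,\big\|\overline{D(\zeta)}K(\cdot,\zeta)-Q_\zeta\big\|_n^2\le C\eta.\tag{5.13}$$

*Proof.* For $z\in W$, the Poisson kernel satisfies
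$$\frac{1-|\zeta|^2}{|z-\zeta|^2}\le\frac2{|z-\zeta|}\le\frac C{\ell_2}.\tag{5.14}$$
So $W$ has harmonic measure at most $C\lambda^{-8}$ at $\zeta$. The outer function $D_-$ with $|D_-|^2=2\pi f_-$ therefore satisfies $|D_-(\zeta)|=(1+O(\eta))|D(\zeta)|$. Since $FD_-\in H^2$,
$$(1-|\zeta|^2)|F(\zeta)D_-(\zeta)|^2\le\int|F|^2f_-\,dx.$$
With (5.8) and (2.1), this gives the upper bound in (5.12).

By (5.8)–(5.11) and (5.14),
$$(1-|\zeta|^2)\|Q_\zeta\|_n^2\le1+C\eta,\qquad(1-|\zeta|^2)D(\zeta)Q_\zeta(\zeta)=1+O(\eta).$$
These give the lower bound in (5.12). They also give (5.13), because the squared norm there equals
$$|D(\zeta)|^2K(\zeta,\zeta)-2\operatorname{Re}D(\zeta)Q_\zeta(\zeta)+\|Q_\zeta\|_n^2.\qquad\square$$

**Lemma 5.5**

With high probability, uniformly in $x$,
$$\hat f_p(x)=(1+O(1/\lambda))f(x)\qquad\big(\min_j|x-x_j|\ge\ell_2\big),\tag{5.15}$$
$$|g^*(x)|^2\le C\ell_2K(x,x)\qquad\big(\min_j|x-x_j|\le2\ell_2\big).\tag{5.16}$$

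*Proof.* We first show that $b$ is small at suitable interior points. By (2.2) and (5.12),
$$|g^*D|^2(1-|b|^2)=1+O(\eta)\quad\text{on }\Omega.\tag{5.17}$$
Hence $\log(1-|b|^2)$ is within $O(\eta)$ of a harmonic function on $\Omega$.

Suppose the disc with centre $w$ and radius $\rho=(1-|w|)/2$ lies in $\Omega$. Put $b_w=(b-b(w))/(1-\overline{b(w)}b)$. Then
$$1-|b_w|^2=\frac{(1-|b(w)|^2)(1-|b|^2)}{|1-\overline{b(w)}b|^2},$$
so $-\log(1-|b_w|^2)$ is also within $O(\eta)$ of a harmonic function. It vanishes at $w$, so its mean over the boundary of the disc is $O(\eta)$. This mean is at least the mean of $|b_w|^2$, which is at least $\rho^2|b_w'(w)|^2$. Therefore
$$\frac{|b'(w)|}{1-|b(w)|^2}\le\frac{C\sqrt\eta}{1-|w|}.\tag{5.18}$$

Let $z=e^{ix}$. For (5.15) take $\zeta=(1-\ell_0)z$. For (5.16) take $\zeta=(1-\ell_2)\zeta_j$, where $|x-x_j|\le2\ell_2$. In both cases the segment $[0,\zeta]$ stays at distance at least $\ell_0$ from the circle and at least $\ell_2/4$ from every zero. So (5.18) holds along it. Integrating from $b(0)=0$ gives
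$$|b(\zeta)|\le C\sqrt\eta\,\lambda=C\lambda^{-2}.$$

In the first case $1-z\bar\zeta=\ell_0$, so (2.2) and (5.17) give
$$\ell_0|D(\zeta)K(z,\zeta)|=(1+O(\lambda^{-2}))|g^*(z)|.$$
By (5.13) and (2.1), the left side equals $\ell_0|Q_\zeta(z)|+O\big(\sqrt{\ell_0\eta K(z,z)}\big)$. By (5.10), (5.11) and (5.4), this is $(1+O(1/\lambda))/|D(z)|$. Thus (5.15) follows from (2.3).

In the second case $|1-z\bar\zeta|\le3\ell_2$, and (2.2) gives
$$\tfrac14|g^*(z)g^*(\zeta)|^2\le9\ell_2^2K(z,z)K(\zeta,\zeta),\qquad K(\zeta,\zeta)\le|g^*(\zeta)|^2/\ell_2.$$
These imply (5.16). □

## 6. Consistency of $\hat f_p(\cdot)$

**Theorem 6.1**

Assume Conditions P, and let $p=p(n)\to\infty$ with $p<n$. The following are equivalent:

(a) $\|\hat f_p-f\|_\infty\to0$ almost surely;

(b) $\|\hat f_p-f\|_\infty\to0$ in probability;

(c) $p\log p/n\to0$ and $\|\tilde f_p-f\|_\infty\to0$.

When they hold, $\|\hat f_p-\tilde f_p\|_\infty=O\big((p\log n/n)^{1/2}\big)$ almost surely.

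*Proof.* Considering separately $p\le\sqrt n$ and $p>\sqrt n$, we see that $p\log p/n\to0$ implies $p\log n/n\to0$. Lemma 3.1 then applies with $t=4\log n$, and the exceptional probabilities are summable.

Under (c), $\tilde f_p$ eventually takes its values in $[m/2,2M]$. The Borel–Cantelli lemma gives the rate and (a). Clearly (a) implies (b).

Under (b), Lemma 3.2 gives $p\log p/n\to0$, and with high probability $\hat f_p$ takes its values in $[m/2,2M]$. By Lemma 3.1, $\|\hat f_p-\tilde f_p\|_\infty\to0$ in probability. This gives the rest of (c). □

The second part of (c) holds under Conditions C (Carmichael (1978), Theorem 4.6). So $p^3/n\to0$ in Carmichael's theorem can be replaced by $p\log p/n\to0$, and by nothing weaker. When $f$ has zeros, the admissible orders are smaller by a power of $n$.

**Theorem 6.2**

Assume Conditions Z, let $p=p(n)\to\infty$ with $p<n$, and define $p_*$ by (2.5).

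(a) If $\limsup p/p_*<1$, then $\|\hat f_p-f\|_\infty\to0$ in probability.

(b) If $\liminf p/p_*>1$, then $\|\hat f_p\|_\infty\to\infty$ in probability.

(c) If $p/p_*\to\theta_0\in(1,\infty)$, then
$$\frac{\log\|\hat f_p\|_\infty}{\log n}\to\frac\gamma{1+\gamma}\Big(\theta_0^{(1+\gamma)/\gamma}-1\Big)\quad\text{in probability}.$$

*Proof.* We begin with an upper bound near the zeros. Let $\limsup p/p_*<\theta<\infty$, and use the notation of Section 5. Let $|x-x_j|\le\ell_2$ and $F(x)=g^*(e^{ix})$.

On the circle, $b=e^{i(p+1)x}\bar F/F$. Letting $z=\zeta$ tend to $e^{ix}$ in (2.2), we get
$$K(x,x)=|F(x)|^2|b'(e^{ix})|\le|F(x)|\big((p+1)|F(x)|+2|F'(x)|\big).\tag{6.1}$$
Let $I$ be an arc of length $\ell_0$ containing $x$. By (5.16) and (5.5), $\sup_I|F|\le p^{\gamma_j(1+\tau)/2+\varepsilon}$. By (5.6), $\|F\|_\infty\le p^C$. Inserting (5.2) and the lower bound of (5.5) in (6.1) gives
$$p^{1+\gamma_j-\varepsilon}\le C\lambda^2p^{1+\gamma_j(1+\tau)/2+\varepsilon}|F(x)|.$$
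Hence, with high probability,
$$\hat f_p(x)\le p^{\gamma_j(\tau-1)+5\varepsilon}\qquad\text{for all }|x-x_j|\le\ell_2.\tag{6.2}$$

In case (a) we may take $\theta<1$, so that $\tau<1$. For small $\varepsilon$, (6.2) shows that $\hat f_p\to0$ uniformly on these arcs, as does $f$. With (5.15) this proves (a).

In case (c), $p=n^{1/(1+\gamma)+o(1)}$. The upper bound in (c) follows from (5.15) and (6.2) on letting $\theta\downarrow\theta_0$ and $\varepsilon\downarrow0$.

For the lower bounds, choose $j$ with $\gamma_j=\gamma$ and $c_j=c$. Apply Lemma 4.3(ii) at $x_j$, with $a=3$ and a parameter $\theta'<\liminf p/p_*$. Let $\beta'$ be the corresponding exponent. Since $R$ has degree less than $p$, it is orthogonal to $g$ in $L^2(\mu_n)$. Therefore
$$|g(X_*)|\le\sum_{X_i\ne X_*}|g(X_i)|\,|R(X_i)|.\tag{6.3}$$
Also $|g(X_i)|^2\le K(X_i,X_i)\le n$ for every $i$, by (2.1), and $|g|=|g^*|$ on the circle.

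In case (c), the radius $d$ of Lemma 4.3 is at most $\ell_2$. So (5.16) gives the better bound
$$|g(X_i)|^2\le C\ell_2n=n^{\gamma/(1+\gamma)+o(1)}\qquad(|X_i-x_j|\le d).$$
Then (6.3) and (2.3) give, with high probability,
$$\hat f_p(X_*)\ge n^{\beta'-\gamma/(1+\gamma)-2\varepsilon}.$$
Letting $\theta'\uparrow\theta_0$ and $\varepsilon\downarrow0$ completes the proof of (c).

For (b), by passing to subsequences we may assume that $p/p_*$ has a limit in $(1,\infty]$. A finite limit is covered by (c). If the limit is infinite, choose $\theta'$ so that $\beta'=3$, and take $\varepsilon=1$. Then (6.3) gives, with high probability, $|g(X_*)|\le\sqrt n\,(n^{-1}+e^{-\log^2n})$. Hence $\hat f_p(X_*)\to\infty$ in probability. □

Under Conditions Z, the requirement $p\to\infty$, $p^3/n\to0$ thus guarantees uniform consistency exactly when $\gamma\le2$. Two examples follow from $A_1=4$ and $A_2=\pi$. For $f(x)=3(\pi^2-x^2)/(4\pi^3)$ the critical order is $p_*=\pi^{-1}(6n\log n)^{1/2}$. For $f(x)=(1-\cos x)/(2\pi)$ it is $p_*=(\frac14n\log^2n)^{1/3}$.

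## 7. Acknowledgements

The representation (2.3) of the estimator is Carmichael's. Control of an empirical Gram matrix through the diagonal of the reproducing kernel appears in Cohen, Davenport and Leviatan (2013). The measure of Lemma 4.1 is modelled on the constrained equilibrium measures of Rakhmanov (1996), and its form as a mixture of equilibrium measures follows Buyarov and Rakhmanov (1999). The passage from diagonal to off-diagonal values of the kernel in Lemma 5.4 is the device of Lubinsky (2009). Lemma 5.5 is related to the bounds on the oscillation of Schur functions in Bessonov and Denisov (2021), and to the summation over scales along a radius in Bessonov and Nicolau (2026). Those two papers treat a fixed measure of the Szegő class.
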